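# Block Resolvability in Presence of Feedback: Sphere Packing and the Height of a Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a block code with causal feedback and $k$ uniform $q$-ary digits can make $n$ outputs of a $q$-input symmetric channel with positive transition probabilities resemble a uniform string. If some transition probability is transcendental, the optimal exponent of the divergence equals a sphere-packing bound at every rate, and is infinite on an interval of rates below one. For algebraic channels satisfying a regularity condition, it is the minimum of that bound and $2R\log\mathcal H$, where $R<1$ is the rate and $\mathcal H$ is an arithmetic height of the channel. The condition holds for every binary symmetric channel (BSC) with rational crossover probability in $(0,\frac12)$, and $\mathcal H$ is then its denominator. For almost every BSC, the least divergence at sufficiently high rates below one is $e^{-(1+o(1))k^2}$. We also identify the BSCs over which an exactly uniform output is possible with $k<n$.

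## I. Introduction

An encoder holding $k$ random digits drives a discrete memoryless channel $P_{V|U}:\mathcal U\to\mathcal V$ for $n$ uses. Its goal is to make the output resemble $n$ independent draws from a reference measure $P_V$. By the work of Wyner [1], Han and Verdú [2], and Hayashi [3], this is possible once $k/n$ exceeds the least mutual information compatible with $P_V$. We ask how small the error can be when the encoder sees the past outputs. Throughout, $q=|\mathcal U|$ and $\log$ has base $q$.

**Definition 1.** An *$(n,k)$ block code with feedback* consists of deterministic maps $U_t=\mathcal E_t(W^k,V^{t-1})$, $1\le t\le n$, where the *seed* $W^k$ is uniform on $\mathcal U^k$. The least value of $D(P_{V^n}\|P_V^n)$ over such codes is denoted by $D^*(n,k)$.

**Definition 2.** The *reliability function* $E(R)$ is the supremum of $\liminf_n-\frac1n\log D^*(n,k_n)$ over all sequences with $\limsup_n k_n/n\le R$.

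Without feedback, the exact exponent of the i.i.d. random coding ensemble is [4]
$$
\max_{0\le\rho\le1}\{\rho R-\Lambda(\rho)\},\qquad \Lambda(\rho)=\log\mathbb E\Bigl[\Bigl(\frac{P_{V|U}(V|U)}{P_V(V)}\Bigr)^{\rho}\Bigr].\tag{1}
$$
Its counterpart for total variation is found in [5]. Also for total variation, He, Pradhan and Winter [6] give a sphere-packing type converse. They observe that, over a noiseless channel, the exponent depends on whether the *reference measure* is rational.

Bastani Parizi and Telatar [7] showed that feedback does not lower the minimum rate. They also showed that *variable-length* codes with feedback achieve the exponent $[R-I(U;V)]^+$ over a BSC with uniform reference measure. They pointed out the lack of upper bounds, and posed the problem of finding the exponents of *block* codes with feedback. In channel coding, Dobrushin [8] showed that the sphere-packing bound survives feedback on symmetric channels, although that bound is not tight at all rates.

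We solve this problem, at all rates, for all but countably many symmetric channels with positive entries and uniform reference measure (Theorem 1). The channels covered include every BSC with rational crossover probability in $(0,\frac12)$. The answer depends on the arithmetic of the *channel*, even though the reference measure is uniform. Over almost every BSC, feedback changes the decay at high rates from exponential in $n$ to exponential in $n^2$ (Theorem 2). Over an explicit countable family of BSCs, it removes the error altogether at high rates (Theorem 3).

Our codes balance posterior probabilities, as in Horstein's scheme [9]. They also keep the number of seeds of each type close to its mean, as the liar machine of Cooper and Ellis [10] does. Coins with specially chosen algebraic biases were used for the exact simulation of dice in [11].

## II. Preliminaries

### A. Notation

A *type of length $t$* is a vector $x$ of $q$ nonnegative integers with sum $t$. We write $\binom tx$ for the multinomial coefficient and $z^x=\prod_iz_i^{x_i}$. A type is *balanced* if its entries differ by at most one.

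For a form (homogeneous polynomial) $F=\sum_xF_xX^x$ of degree $t$, let
$$\|F\|=\max_x|F_x|\Big/\binom tx .$$
Vandermonde's identity gives $\|FG\|\le\|F\|\|G\|$. The form $S=X_1+\dots+X_q$ has norm one. Implied constants may depend on the channel.

We often use the following *greedy expansion*. Let $g_0,\dots,g_J>0$ satisfy $g_{j-1}/g_j\le\Gamma$. Repeated division with remainder places any real $\theta$ within $g_J$ of a sum $\sum_jc_jg_j$ with integers $|c_0|\le|\theta|/g_0$ and $|c_j|\le\Gamma$ for $j\ge1$.

### B. Symmetric Channels and Their Height

By a *symmetric channel* we mean one with positive entries whose rows are permutations of each other and whose columns are permutations of each other. The reference measure is uniform. Let $z=(z_1,\dots,z_q)$ be a column, scaled so that $S(z)=1$. We exclude the trivial case of uniform $z$. Then $\Lambda(\rho)=\log\sum_iz_i(qz_i)^\rho$ for the uniform input. Put
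$$C=\sum_iz_i\log(qz_i),\qquad R_\infty=\max_i\log(qz_i),$$
so that $0<C<R_\infty<1$, and define
$$
E_{sp}(R)=\begin{cases}\sup_{\rho\ge0}\{\rho R-\Lambda(\rho)\},&R<R_\infty,\\ +\infty,&R\ge R_\infty.\end{cases}
$$

The channel is *algebraic* if all $z_i$ are algebraic, and *transcendental* otherwise.

**Definition 3.** For an algebraic channel, let $K=\mathbb Q(z_1,\dots,z_q)$, and let $\mathfrak a$ be the fractional ideal generated by the $z_i$. For each embedding $\sigma:K\to\mathbb C$, put $s_\sigma=\sum_i|\sigma z_i|$. The *height* of the channel is
$$\mathcal H=\mathrm{Nm}(\mathfrak a)^{-1}\prod_\sigma s_\sigma .$$
The channel is *regular* if $K$ has a non-archimedean absolute value $|\cdot|_*$ such that all $|z_i|_*\le1$, and either $|q|_*<1$ or $|z_i|_*=1$ for exactly one $i$.

Since $\sum_iz_i=1$, we have $s_\sigma\ge s_{\rm id}=1$ and $\mathrm{Nm}(\mathfrak a)\le1$. Thus $\mathcal H\ge1$. For rational $z$, the height is the least common denominator of the $z_i$.

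For a BSC we take the crossover probability $p\in(0,\frac12)$ and write $\lambda=p/(1-p)$. If $p=r/s$ in lowest terms, any prime factor of $s-r$ shows that the channel is regular.

### C. Weights of Seeds

For each $v$, fix a bijection $u\mapsto i(u,v)$ with $P_{V|U}(v|u)/P_V(v)=qz_{i(u,v)}$. Given a code and a history $v^t$, each seed determines an input sequence $u^t$. The *type of the seed* is the type of the labels $i(u_1,v_1),\dots,i(u_t,v_t)$. Let $N_t(x)$ be the number of seeds of type $x$, and put
$$\omega_t(x)=q^{t-k}z^x,\qquad B_t(x)=q^{k-t}\binom tx .$$
We call $\omega_t(x)$ the *weight* of such a seed. Then
$$
L_t\triangleq\frac{P_{V^t}(v^t)}{P_V^t(v^t)}=\sum_xN_t(x)\,\omega_t(x).\tag{2}
$$

Let $\mathbb P_0$ and $\mathbb E_0$ refer to i.i.d. uniform outputs. Under $\mathbb P_0$, the process $(L_t)$ is a martingale, and
$$
D(P_{V^n}\|P_V^n)\ln q=\mathbb E_0[\varphi(L_n)],\qquad\varphi(l)=l\ln l-l+1\ge0.\tag{3}
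$$
Each row and each column of the channel matrix has the same empirical distribution as the whole matrix. Hence the following hold for every code.

- Under $\mathbb P_0$, the factors $z_{i(u_t,V_t)}$ of a fixed seed are i.i.d., each distributed as a uniformly chosen entry of $z$.
- Under the true law, the factors of the transmitted seed are i.i.d., each distributed as $z_I$ with $I\sim z$.

## III. Results

**Theorem 1.** *Consider a symmetric channel and a rate $0<R<1$.*

*(a) If the channel is transcendental, then $E(R)=E_{sp}(R)$.*

*(b) If it is algebraic and regular, then*
$$E(R)=\min\{E_{sp}(R),\,2R\log\mathcal H\}.\tag{4}$$

*(c) For the remaining algebraic channels, $E(R)$ lies between the right-hand side of (4) and $E_{sp}(R)$.*

In particular, a BSC with $p=r/s$ in lowest terms has $E(R)=\min\{E_{sp}(R),2R\log s\}$.

**Theorem 2.** *For Lebesgue-almost every $p$, the following holds over the BSC. If $k/n\to R$ with $1+\log(1-p)<R<1$, then*
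$$D^*(n,k)=e^{-(1+o(1))k^2}.$$

**Theorem 3.** *For a BSC, the following are equivalent.*

1. *$D^*(n,k)=0$ for some $n>k$.*
2. *The channel is algebraic and not regular.*
3. *$\lambda$ is an algebraic integer whose minimal polynomial $f$, of degree $d$, satisfies $f(0)=\pm1$ and $f\equiv(X+1)^d\pmod 2$.*

*In that case $D^*(n,k)=0$ for all large $n$ whenever $k/n\to R>R_0$, where*
$$R_0=\max\Bigl\{1-\frac1d,\ \max_{f(\alpha)=0}\log\frac{2\max\{1,|\alpha|\}}{1+|\alpha|}\Bigr\}<1 .$$

For example, $p=1-1/\sqrt2$ gives $f=X^2+2X-1$ and $R_0=R_\infty=\frac12$. The asymptotic threshold for an exactly uniform output is then $\frac12$.

*Remark (variable length).* As $R\downarrow C$, we have $E_{sp}(R)=O((R-C)^2)$. So just above $C$, no block code attains the straight-line exponent of [7], with or without feedback.

*Remark (feedback).* Consider a block code over the BSC without feedback and with $n>k$. Its first $k+1$ inputs take at most $2^k$ values. By Parseval's identity, some nonempty parity of these inputs has squared bias at least $2^{-k-1}$. The channel multiplies the bias by at least $(1-2p)^{k+1}$. Pinsker's inequality then bounds the exponent by $R\,(1-2\log(1-2p))$, which is finite. For $p=0.1$ and $R=0.9$, this bound is $1.48$, whereas (4) gives $5.98$ with feedback. The exponent of [7] is $0.37$ at this point.

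## IV. Proofs

### A. Proof of Theorem 1: Converse

*The sphere-packing bound.* This is an information-spectrum argument of the kind used in [2], [3]. For $l\ge2$ we have $\varphi(l)\ge(\ln2-\frac12)l$. By (2), $L_n$ is at least the weight of the transmitted seed. So (3) gives
$$
D^*(n,k)\ln q\ge\bigl(\ln 2-\tfrac12\bigr)\Pr\Bigl\{\sum_{t=1}^n\log(qz_{I_t})\ge k+\log2\Bigr\},
$$
where the $I_t$ are i.i.d. with law $z$. Cramér's theorem and the continuity of $E_{sp}$ below $R_\infty$ yield $E(R)\le E_{sp}(R)$.

*The height bound.* Let the channel be algebraic and regular. Let $n>k$, and put $t=k+1$ and $d=[K:\mathbb Q]$. Then $L_t=q\sum_xN_t(x)z^x$.

We first claim that $\mathbb P_0\{L_t\ne1\}\ge\frac12$. If $|q|_*<1$, then $|L_t|_*<1$ always. Otherwise, exactly one $z_i$ has $|z_i|_*=1$, and $|L_t|_*<1$ unless some seed has all its $t$ factors equal to this $z_i$. That event has probability at most $q^kq^{-t}\le\frac12$, which proves the claim.

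Next, $\mathbb E_0|\sigma L_t|\le q\cdot q^k(s_\sigma/q)^t=s_\sigma^t$. By Markov's inequality, with probability at least $\frac34$,
$$|\sigma(L_t-1)|\le8d\,s_\sigma^t\quad\text{for all }\sigma.$$
Now $L_t-1=L_t-S(z)^t\in\mathfrak a^t$, and a nonzero element of $\mathfrak a^t$ has norm at least $\mathrm{Nm}(\mathfrak a)^t$ in absolute value. As in Liouville's inequality, it follows that
$$\mathbb P_0\bigl\{|L_t-1|\ge(8d)^{1-d}\mathcal H^{-t}\bigr\}\ge\tfrac14 .$$
Data processing and Pinsker's inequality give $D^*(n,k)\ge c\,\mathcal H^{-2k}$ for a constant $c>0$. Hence $E(R)\le2R\log\mathcal H$. ∎

### B. Proof of Theorem 1: Achievability

*Proposed codes.* In the first $k$ uses, the encoder sends the seed itself. Thus $N_k=B_k$ and $L_k=1$ for every history.

After $t$ uses, $k\le t<n$, the encoder assigns the next input $u$ to
$$N_t(x)/q+\epsilon_u(x)+c_u(x)\tag{5}$$
of the seeds of type $x$. Here the numbers $N_t(x)/q+\epsilon_u(x)$ divide $N_t(x)$ into $q$ integers that are as equal as possible. In particular $|\epsilon_u(x)|<1$, and $\epsilon_u(x)=0$ if $N_t(x)=0$. The integer *corrections* $c_u(x)$ depend on $v^t$ and satisfy
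$$\sum_uc_u(x)=0,\qquad|c_u(x)|\le n^{-2}B_t(x).\tag{6}$$

**Lemma 1.** *If $n\ge4q$, the numbers (5) are nonnegative for any corrections satisfying (6).*

*Proof.* We prove along the way, by induction from $t=k$, that
$$|N_t(x)-B_t(x)|\le qt\,\bigl(1+n^{-2}B_t(x)\bigr).$$
Assume this at time $t$. If some $c_u(x)\ne0$, then $B_t(x)\ge n^2$, so $N_t(x)\ge(1-2q/n)B_t(x)\ge B_t(x)/2$. Therefore $N_t(x)/q\ge1+n^{-2}B_t(x)$, and (5) is nonnegative.

Let $\mathbf 1_i$ be the $i$th unit vector. Whatever the next output is, $N_{t+1}(x)$ is a sum of one number (5) for each type $x-\mathbf 1_i$. Also $B_{t+1}(x)=\frac1q\sum_iB_t(x-\mathbf 1_i)$. The inherited error is thus at most $qt(1+n^{-2}B_{t+1}(x))$. Rounding and corrections add at most $q(1+n^{-2}B_{t+1}(x))$. ∎

We want the corrections to give the $q$ inputs nearly equal total weights. The attainable precision is governed by
$$
\delta_m=\sup_{|\theta|\le1}\ \min\bigl\{|F(z)-\theta|:\ F\text{ an integer form of degree }m,\ \|F\|\le m^3\bigr\}\le1 .
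$$

**Lemma 2.** *Suppose $\liminf k/n>C$, and let $m=k-\lceil(q+7)\log n\rceil$. For large $n$, all $k\le t<n$ and all $|\theta|\le n^{-q-4}$, there are integers $c(x)$ with*
$$|c(x)|\le n^{-3}B_t(x),\qquad\Bigl|\sum_xc(x)\omega_t(x)-\theta\Bigr|\le\delta_m .$$

*Proof.* We add a coarse and a fine correction, each bounded by $\frac12n^{-3}B_t(x)$.

There are at most $n^q$ types, and the numbers $B_t(x)\omega_t(x)=\binom txz^x$ sum to one. So some type $x^0$ has $B_t(x^0)\omega_t(x^0)\ge n^{-q}$. This forces $x^0/t\to z$. Hence $B_t(x^0)\ge q^{k-tC-o(n)}$, which is exponentially large.

Starting from $x^0$, repeatedly move one unit from a largest entry to a smallest one, until a balanced type $x^*$ is reached. Each move increases $B_t$ and changes $\omega_t$ by a bounded factor. Expand $\theta$ greedily along these weights. The first coefficient is at most $n^{-4}B_t(x^0)$ in absolute value, and the others are $O(1)$. This is the coarse correction. It leaves a remainder $\theta'$ with $|\theta'|\le\omega_t(x^*)$.

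Choose a balanced type $y$ of length $t-m$ with $y\le x^*$ entrywise, and put $\mu=q^{t-k}z^y$. Since $\prod_i(qz_i)\le1$,
$$\omega_t(x^*)\le\mu=q^{m-k}\prod_i(qz_i)^{y_i}\le q^{m-k}q^q\le1 .$$
Take $F$ as in the definition of $\delta_m$ with $|F(z)-\theta'/\mu|\le\delta_m$. The fine correction puts $F_x$ on the type $x+y$. Its total weight is $\mu F(z)$, which is within $\delta_m$ of $\theta'$. It is small enough because
$$B_t(x+y)\ge q^{k-t}\binom mx\binom{t-m}y\ge q^{k-m}n^{-q}\binom mx\ge n^4|F_x|.\qquad∎$$

**Lemma 3.** *For an algebraic channel, $\delta_m=O(\mathcal H^{-m})$. For a transcendental channel, $\frac1m\log\delta_m\to-\infty$.*

*Proof.* Suppose first that the channel is algebraic. Let $\mathcal O$ be the ring of integers of $K$, and let $d=[K:\mathbb Q]$. Let $A_m$ be the group of values at $z$ of the integer forms of degree $m$. Since $S(z)=1$, these groups increase with $m$, and some $A_{m_0}$ spans $K$ over $\mathbb Q$. Hence $b\,\mathfrak a^{m_0}\subseteq A_{m_0}$ for some positive integer $b$. For $m\ge m_0$, it follows that
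$$b\,\mathfrak a^m=b\,\mathfrak a^{m_0}A_{m-m_0}\subseteq A_m .$$

Put $w_{\rm id}=\mathcal H^{-m}$, and $w_\sigma=s_\sigma^m$ for $\sigma\ne{\rm id}$. The product of these numbers is $\mathrm{Nm}(\mathfrak a)^m$. By Minkowski's theorem, there is a nonzero $\beta\in b\,\mathfrak a^m$ with $|\sigma\beta|=O(w_\sigma)$ for all $\sigma$.

Fix $|\theta|\le1$. Since $\mathcal O$ is a lattice in $K\otimes\mathbb R$, some $\gamma\in\mathcal O$ has $|\gamma-\theta/\beta|=O(1)$ and $|\sigma\gamma|=O(1)$ for $\sigma\ne{\rm id}$. So $\xi=\beta\gamma$ equals $F_0(z)$ for an integer form $F_0$ of degree $m$, and
$$|\xi-\theta|=O(\mathcal H^{-m}),\qquad|\sigma\xi|=O(s_\sigma^m)\ \text{ for all }\sigma .$$

It remains to replace $F_0$ by a form of small norm. The embeddings are linearly independent, so there are complex forms $T_\sigma$ of degree $m_0$ with $T_\sigma(\sigma'z)=\mathbb 1\{\sigma=\sigma'\}$. Put
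$$
G=\sum_\sigma(\sigma\xi)\,T_\sigma\cdot\Bigl(\frac1{s_\sigma}\sum_i\frac{|\sigma z_i|}{\sigma z_i}X_i\Bigr)^{m-m_0}.
$$
Then $\|G\|=O(1)$, and $F_0-G$ vanishes at every $\sigma z$. In degree $m$, the complex forms vanishing at every $\sigma z$ are spanned by the rational forms vanishing at $z$, because both spaces have codimension $d$.

By Hilbert's basis theorem, the rational forms vanishing at $z$ are generated by finitely many integer forms $f_j$ that vanish at $z$ and do not depend on $m$. Write $F_0-G=\sum_jf_jg_j$ with complex forms $g_j$. Let $\tilde g_j$ be obtained by rounding the real parts of the coefficients of $g_j$ to integers. Then $F=F_0-\sum_jf_j\tilde g_j$ is an integer form with $F(z)=\xi$. Its coefficients differ by $O(1)$ from the real parts of those of $G$. So $\|F\|=O(1)$, as required.

Now suppose the channel is transcendental. Then some ratio, say $z_1/z_2$, is transcendental. We have
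$$\sum_{j=0}^t\ln\binom tj=\frac{t^2}2+O(t\ln t).\tag{7}$$
The integer forms $\sum_ja_jX_1^jX_2^{t-j}$ with $0\le a_j\le\binom tj$ take distinct values in $[0,1]$ at $z$. By the pigeonhole principle, a difference $\Phi_t$ of two of them satisfies
$$\|\Phi_t\|\le1,\qquad0<\Phi_t(z)\le e^{-(1/2-o(1))t^2}.\tag{8}$$
Fix a large $t$, and expand $\theta$ greedily along the values of $\Phi_t^{\,j}S^{m-jt}$, $0\le j\le m/t$. The coefficients are bounded, so the resulting form has norm $O(m)$. Thus $\delta_m\le\Phi_t(z)^{\lfloor m/t\rfloor}$ for large $m$. Since $t$ is arbitrary, the claim follows. ∎

We now specify the corrections, assuming $\liminf k/n>C$. Let $\tau$ be the first time $t\ge k$ at which some seed has weight above $\eta=n^{-2q-4}$, and let $\tau=n$ if this does not happen before time $n$.

For $t<\tau$, we have $|\sum_x\epsilon_u(x)\omega_t(x)|\le n^{-q-4}$. For all inputs but one, choose $c_u$ by Lemma 2 to cancel this sum to within $\delta_m$. The last correction is determined by $\sum_uc_u=0$, and (6) holds. From time $\tau$ on, make no corrections.

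For $t<\tau$, the total weight $M_u$ assigned to $u$ is within $q\delta_m$ of $L_t/q$. Since $L_{t+1}=\sum_uM_u\,qz_{i(u,v_{t+1})}$, we get $|L_{t+1}-L_t|\le q^2\delta_m$. Hence $|L_\tau-1|\le nq^2\delta_m$.

On $\{\tau=n\}$, use $\varphi(l)\le(l-1)^2$. On $\{\tau<n\}$, use $\varphi(L_n)\le1+nL_n\ln q$, which holds as $L_n\le q^n$. By optional stopping,
$$\mathbb E_0[L_n;\tau<n]=\mathbb E_0[L_\tau;\tau<n]=O(n)\,\mathbb P_0\{\tau<n\}.$$
Now (3) gives
$$D^*(n,k)\le O(n^2)\bigl(\delta_m^2+\mathbb P_0\{\tau<n\}\bigr).\tag{9}$$

Under $\mathbb P_0$, the sum over all seeds of the $(1+\rho)$th powers of the weights at time $t$ has mean $q^{-\rho k+t\Lambda(\rho)}$. As $\Lambda(\rho)\ge0$ for $\rho\ge0$, Markov's inequality yields
$$\mathbb P_0\{\tau<n\}\le n\,\eta^{-1-\rho}q^{-\rho k+n\Lambda(\rho)}.\tag{10}$$

For $R\le C$ there is nothing to prove. For $R>C$, take $k=\lceil nR+\sqrt n\rceil$. If $R<R_\infty$, then $\mathbb P_0\{\tau<n\}$ has exponent at least $E_{sp}(R)$ by (10). If $R\ge R_\infty$, all weights are at most $q^{-\sqrt n}$, so this probability is zero for large $n$. Since $m/n\to R$, Lemma 3 and (9) give all the lower bounds of Theorem 1. ∎

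### C. Proof of Theorem 2

Over the BSC, we index types by the number $j$ of flips. For almost every $p$, the number $\lambda$ is transcendental and satisfies the conclusion of Lemma 4 in the appendix. Fix such a $p$.

*Converse.* At time $t=k+1$,
$$L_t-1=(1-p)^tA(\lambda),\qquad A=\sum_j\Bigl(2N_t(j)-\binom tj\Bigr)X^j.\tag{11}$$
The constant term of $A$ is odd, so $A\ne0$. Since $\mathbb E_0N_t(j)=\frac12\binom tj$, we have $\sum_jN_t(j)/\binom tj\le t+1$ with probability at least $\frac12$. On this event, Lemma 4 gives $|L_t-1|\ge e^{-(1/2+o(1))t^2}$. Data processing and Pinsker's inequality give $D^*(n,k)\ge e^{-(1+o(1))k^2}$.

*Achievability.* By (8) and Lemma 4, $a_t=-\ln\Phi_t(z)$ satisfies $a_t\sim t^2/2$. Given a large $s$, take the largest $t$ with $a_t\le s$. Then $t\sim\sqrt{2s}$ and $0\le s-a_t=o(s)$. Repeat with the remainder until it falls below a fixed constant. The remainders shrink geometrically, so the later values of $t$ sum to $o(\sqrt s)$. We obtain a product of forms $\Phi_t$ with degree $(1+o(1))\sqrt{2s}$, norm at most one, and value $e^{-s+O(1)}$.

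Fix $\varepsilon>0$ and a large $m$. For every integer $0\le s\le(\frac12-\varepsilon)m^2$, multiply this product by a power of $S$ to reach degree $m$, using the empty product for small $s$. Greedy expansion along these values produces forms of norm $O(m^2)$. Hence $\delta_m\le e^{-(1/2-\varepsilon)m^2+O(1)}$.

Since $R>R_\infty$, we have $\tau=n$ for large $n$. As $m\sim k$, (9) completes the proof. ∎

### D. Proof of Theorem 3

*1 implies 2.* For transcendental $p$, (11) shows that $L_{k+1}\ne1$. For regular channels, Section IV-A shows that $D^*(n,k)>0$.

*2 is equivalent to 3.* We have $p=\lambda/(1+\lambda)$ and $1-p=1/(1+\lambda)$. If $|\lambda|_*\ne1$ for some non-archimedean absolute value, then one of $|p|_*$ and $|1-p|_*$ equals one and the other is smaller. The channel is then regular.

Otherwise $\lambda$ is an algebraic unit, and $|p|_*=|1-p|_*=|1+\lambda|_*^{-1}\ge1$ for every such absolute value. Regularity then fails exactly when $|1+\lambda|_*<1$ for all absolute values with $|2|_*<1$. This says that every $2$-adic root of $f$ reduces to $1$, that is, $f\equiv(X+1)^d\pmod2$.

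*3 implies the last assertion, and hence 1.* We may assume $k<n$. We use the codes (5) and maintain $L_t=1$, which reads
$$\sum_jN_t(j)\lambda^j=2^{k-t}(1+\lambda)^t.$$
Assign input $0$ to $\lfloor N_t(j)/2\rfloor+c_j$ seeds of type $j$. Both inputs receive weight $\frac12$, and so $L_{t+1}=1$, provided that $\sum_jc_j\lambda^j=\gamma$, where
$$
\gamma=2^{k-t-1}(1+\lambda)^t-\sum_j\lfloor N_t(j)/2\rfloor\lambda^j=\frac12\sum_{j:\,N_t(j)\text{ odd}}\lambda^j .
$$
The congruence for $f$ gives $(1+\lambda)^d\in2\mathbb Z[\lambda]$. Since $R>1-1/d$, we have $\lfloor t/d\rfloor\ge t+1-k$ for large $n$. The first expression therefore shows that $\gamma\in\mathbb Z[\lambda]$. The second shows that the conjugate $\gamma_\alpha$ of $\gamma$ at a root $\alpha$ of $f$ satisfies $|\gamma_\alpha|\le n\max\{1,|\alpha|\}^t$.

Let $j_\alpha$ maximize $\binom tj|\alpha|^j$, so that $j_\alpha/t\to|\alpha|/(1+|\alpha|)\in(0,1)$. Put $\varepsilon_n=2^{nR_0-k}$, which is exponentially small. Then
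$$B_t(j_\alpha)|\alpha|^{j_\alpha}\ge\frac{2^{k-t}(1+|\alpha|)^t}n\ge\frac{\max\{1,|\alpha|\}^t}{n\varepsilon_n}.$$
Consequently,
$$B_t(j_\alpha)\ge\frac1{n\varepsilon_n},\qquad|\gamma_\alpha||\alpha|^{-j_\alpha}\le n^2\varepsilon_nB_t(j_\alpha).\tag{12}$$

Let $J$ be the integer interval from $\min_\alpha j_\alpha$ to $\max_\alpha j_\alpha+d-1$. For large $n$, it lies in $[0,t]$. Since $\lambda$ is a unit, any $d$ consecutive powers of $\lambda$ form a basis of $\mathbb Z[\lambda]$. So $\gamma=F_0(\lambda)$ for an integer polynomial $F_0$ supported on $J$.

Let $T_\alpha$ be the Lagrange interpolation polynomials for the roots of $f$, and put $G=\sum_\alpha\gamma_\alpha(X/\alpha)^{j_\alpha}T_\alpha$. Then $F_0-G=fg$ for a complex polynomial $g$. Round $g$ to $\tilde g$ as in Lemma 3, and define $\sum_jc_jX^j=F_0-f\tilde g$. This polynomial is supported on $J$, takes the value $\gamma$ at $\lambda$, and has $|c_j|\le|G_j|+O(1)$.

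The sequence $B_t$ is unimodal, and adjacent terms differ by a factor of at most $n$. So (12) gives $|c_j|=O(n^{d+2}\varepsilon_n)B_t(j)$. Thus (6) holds for large $n$, and Lemma 1 shows that the code is well defined. ∎

## V. Conclusion and Discussion

For the transcendental and the regular symmetric channels, two effects determine the reliability of block resolvability with feedback. The first is that one seed may, by itself, give an output sequence too much probability. This produces $E_{sp}$, which is the random coding exponent (1) without the restriction $\rho\le1$. The second is that the weights of the seeds can be balanced only to a finite precision. At exponential order, this precision is already decided at time $k+1$, and it is measured by the height.

We have not determined $E(R)$ at all rates for irregular algebraic channels. Over the BSC, these are the countably many irrational channels of Theorem 3. For them, our results give $E(R)$ above $R_0$ and wherever $E_{sp}(R)\le2R\log\mathcal H$, and they show that (4) fails for $R_0<R<1$. For $q>2$, some rational channels are irregular as well. Asymmetric channels and channels with zero entries are not treated here.

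## Appendix

The notation of this appendix is independent of the rest of the paper.

**Lemma 4.** *For almost every real $\xi$, the following holds as $t\to\infty$. Every nonzero $A\in\mathbb Z[X]$ of degree at most $t$ with $|A_j|\le t^2\binom tj$ satisfies $-\ln|A(\xi)|\le(\frac12+o(1))t^2$.*

Let $M(A)$ denote the Mahler measure, and call $\deg A+\ln M(A)$ the *size* of $A$. Size is additive under products. Nesterenko [12] proved that, for almost every real $\xi$ and all nonzero $A\in\mathbb Z[X]$,
$$-\ln|A(\xi)|\le c(\xi)\,\mathrm{size}(A)^2.\tag{13}$$
(He uses the sum of the absolute values of the coefficients, which is at most $2^{\deg A}M(A)$.) We need the sharp constant. We obtain it with differences and resultants of polynomials, the tools of Sprindžuk's solution of Mahler's problem [13].

*Proof.* Let $\mathcal A_b$ be the set of nonzero integer polynomials with degree at most $t$ and $\ln M\le bt$. Put $r=e^{-\sqrt t}$. For $A=a\prod_i(X-\alpha_i)$, define
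$$A^\sharp(y)=|a|\prod_i\max\{|y-\alpha_i|,r\}.$$
By Jensen's formula, $\ln A^\sharp(y)$ is the mean of $\ln|A|$ on the circle of radius $r$ about $y$.

Let $\mathcal K(A)$ be the set of real polynomials $B$ with $|B|\le A^\sharp$ on $\mathbb C$. It is a symmetric convex body of dimension $\deg A+1$. Let $n_A(s)$ count the integer polynomials in $s\mathcal K(A)$, and put $\nu(A)=\ln n_A(1)$.

For $A\in\mathcal A_b$, the nonzero integer points of $\mathcal K(A)$ lie in $\mathcal A_{b+1}$, since $A^\sharp\le2^tM(A)$ on the unit circle. In particular $\nu(A)=O(t^2)$. Covering $2s\mathcal K(A)$ by translates of $\frac s2\mathcal K(A)$ gives
$$n_A(2s)\le9^{t+1}n_A(s).\tag{14}$$

Consider the following statement, which we regard as vacuous for $\kappa=\infty$.

> $P(\kappa)$: For every $b$ and almost every $\xi$, we have $-\ln|A(\xi)|\le\kappa\,\nu(A)+o(t^2)$ uniformly over $A\in\mathcal A_b$.

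We shall show, for $1<\kappa\le\infty$, that $P(\kappa)$ implies $P(\kappa')$, where $\kappa'$ solves
$$\kappa'=1+(1-1/\kappa)(2-\kappa').\tag{15}$$
Starting from $\kappa=\infty$, this gives $P(1+\frac1{2j})$ for every $j\ge1$.

That suffices. For $A$ as in the lemma, $A\in\mathcal A_1$ and $A^\sharp(y)\le2t^2(1+|y|)^t$ when $t$ is large. Cauchy's estimate then gives $|B_j|\le2t^2(t+1)\binom tj$ for $B\in\mathcal K(A)$. By (7), $\nu(A)\le t^2/2+O(t\ln t)$.

*Step 1: Irreducible polynomials.* Let $G=a\prod_{i=1}^g(X-\alpha_i)\in\mathcal A_b$ be irreducible in $\mathbb Z[X]$, with $a>0$ and $g\ge1$. Its discriminant is a nonzero integer, so
$$\sum_{i\ne j}\ln^+\frac1{|\alpha_i-\alpha_j|}=O(t^2).\tag{16}$$
Hence only $O(t^{3/2})$ pairs of roots are within $4r$ of each other, and a disc of radius $2r$ contains $O(t^{3/4})$ roots.

Averaging $\ln\max\{|\cdot-\alpha_i|,r\}$ over the circle of radius $r$ about $y$ reproduces its value at $y$ if $|y-\alpha_i|\ge2r$. Otherwise, it exceeds that value by at most $\ln3$. So any nonzero $B\in s\mathcal K(G)$ has $B^\sharp\le se^{O(t^{3/4})}G^\sharp$. By (14),
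$$\nu(B)\le\ln n_G(s)+o(t^2).\tag{17}$$

We also claim that
$$\ln\Bigl(a^{2g}\prod_{i\ne j}\max\{|\alpha_i-\alpha_j|,r\}\Bigr)\le2\nu(G)+o(t^2).\tag{18}$$
Choose, one at a time, points $\beta_i$ within $r/t^2$ of $\alpha_i$ and at least $r/t^3$ apart. The complex polynomials $a\sum_ic_i\prod_{j\ne i}(X-\beta_j)$ with $|c_i|\le r/(2t)$ are bounded by $G^\sharp$. They form a symmetric convex body in $\mathbb C^g$ of volume
$$\Bigl(\frac{\pi r^2}{4t^2}\Bigr)^ga^{2g}\prod_{i\ne j}|\beta_i-\beta_j|.$$
As there are $O(t^{3/2})$ close pairs, the logarithm of this volume is at least the left-hand side of (18) minus $o(t^2)$.

By the counting form of Minkowski's theorem, the number of Gaussian integer points in the body is at least $4^{-g}$ times its volume. Their coefficientwise real and imaginary parts lie in $\mathcal K(G)$, since $G^\sharp(\bar y)=G^\sharp(y)$. So there are at most $e^{2\nu(G)}$ such points, which proves (18).

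Fix a square grid in $\mathbb C$ with cells of diameter $r/t^2$. Put two such irreducible polynomials in the same *class* if they have the same leading coefficient and the same number of roots in each cell. Since $\sum_i\ln^+|\alpha_i|\le bt$, there are $e^{O(t^{3/2})}$ classes.

Fix a class and a member $G$, and write $\nu=\nu(G)$. All members lie in $2\mathcal K(G)$. Two distinct members, with roots $\alpha'_i$ and $\alpha''_j$, have a nonzero integer resultant. So (18) gives
$$\sum_{i,j}\ln^+\frac r{|\alpha'_i-\alpha''_j|}\le2\nu+o(t^2).\tag{19}$$

*Step 2: Counting.* Assume $P(\kappa)$. Fix $\eta>0$ and a bounded interval $I$. Call $\xi\in I$ *good* if
$$-\ln|A(\xi)|\le\min\{\kappa\nu(A)+\eta t^2,\ t^3\}\quad\text{for all }A\in\mathcal A_{b+1},$$
with the first term omitted when $\kappa=\infty$. By $P(\kappa)$ and (13), almost every $\xi\in I$ is good for all large $t$.

We claim that, for good $\xi$ and any real $w$, the number of members $G'$ of the class with $|G'(\xi)|\le e^{-w}$ is at most
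$$\exp\bigl([\nu-w/\kappa]^++3\eta t^2\bigr).\tag{20}$$
If $w/\kappa\le2\eta t^2$, this follows from (14). Otherwise, let $s$ be the largest of $1,\frac12,\frac14,\dots$ with $\ln n_G(s)\le w/\kappa-2\eta t^2$.

By (17) and goodness, every nonzero integer $B\in s\mathcal K(G)$ has $|B(\xi)|>2e^{-w}$. So no two of the counted members differ by an element of $s\mathcal K(G)$. The sets $G'+\frac s2\mathcal K(G)$ are therefore disjoint, and their number is at most $n_G(4)/n_G(s/2)$. Now (14) and the choice of $s$ give (20).

*Step 3: Measure.* The *pattern* of a member $G'$ at $\xi$ is the list $m_1\ge m_2\ge\cdots$ of the integers $\lfloor\ln^+(r/|\xi-\alpha'_i|)\rfloor$, padded with zeros. Put
$$w=\sum_im_i,\qquad u=\sum_i\min\{m_i,m_2\}=w-m_1+m_2 .$$
For $\xi\in I$, we have $-\ln|G'(\xi)|=w+O(t^{3/2})$. Hence only $e^{O(t\ln t)}$ patterns occur at good points.

Fix one of them with $w\ge\kappa'\nu+5\eta t^2$. Let $Y$ be the set of good points at which some member of the class has this pattern. Each member contributes measure at most $2tre^{-m_1}$. We show that $|Y|\le e^{-ct^2}$, where $c>0$ does not depend on the class or the pattern.

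*Case 1: $u\le(2-\kappa')\nu$.* Cover $I$ by intervals of length $re^{-m_2}$, and consider one containing a good point $\xi_0$. A member with the given pattern somewhere in this interval satisfies $-\ln|G'(\xi_0)|\ge u-O(t^{3/2})$. Apply (20), noting that $u\le\nu$, and sum over the intervals. By (15),
$$|Y|\le\exp\bigl(\nu-u/\kappa+u-w+4\eta t^2\bigr)\le e^{-\eta t^2}.$$

*Case 2: $u>(2-\kappa')\nu$.* Then
$$\Sigma\triangleq\sum_{i,j}\min\{m_i,m_j\}=\sum_i(2i-1)m_i\ge w+u\ge2\nu+5\eta t^2 .$$
Since $\nu=O(t^2)$, there is a constant $\zeta>0$ with $(1-\zeta)\Sigma\ge2\nu+\eta t^2$.

Suppose two distinct members have the pattern at points within $re^{-(1-\zeta)m_1}$ of each other. For the $O(t^{3/2})$ pairs with $m_i,m_j>0$, their roots satisfy
$$|\alpha_i'-\alpha_j''|\le3re^{-(1-\zeta)\min\{m_i,m_j\}}.$$
This contradicts (19). So each interval of that length involves at most one member, and $|Y|=O(t)e^{-\zeta m_1}$. Finally, (16) gives $w^2/m_1\le\Sigma\le w+O(t^2)$. Since $w\ge5\eta t^2$, it follows that $m_1$ is at least a positive constant times $t^2$.

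Now sum over the $e^{o(t^2)}$ classes and patterns, and apply the Borel–Cantelli lemma. As $\eta$ and $I$ are arbitrary, almost every $\xi$ satisfies
$$-\ln|G(\xi)|\le\kappa'\nu(G)+o(t^2)\tag{21}$$
uniformly over the nonconstant irreducible $G\in\mathcal A_b$.

*Step 4: Products.* Factor $A\in\mathcal A_b$ over $\mathbb Z$, and fix $\varepsilon>0$. By (13), the irreducible factors of size at most $\varepsilon t$ contribute at most $c(\xi)(b+1)\varepsilon t^2$ to $-\ln|A(\xi)|$. Let $G_1,\dots,G_h$ be the other nonconstant factors, listed with multiplicity. Then $h\le(b+1)/\varepsilon$.

The operation $\sharp$ is multiplicative. So the map
$$(B_1,\dots,B_h)\mapsto B_1\cdots B_h\,A/(G_1\cdots G_h)$$
sends nonzero integer points of the bodies $\mathcal K(G_i)$ to nonzero integer points of $\mathcal K(A)$. Each image has $e^{O(t)}$ divisors in $\mathbb Z[X]$, and hence $e^{O(ht)}$ preimages. Therefore
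$$\sum_i\nu(G_i)\le\nu(A)+O(t/\varepsilon).$$
Apply (21) to each $G_i$, let $t\to\infty$, and then let $\varepsilon\to0$. This proves $P(\kappa')$. ∎
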